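\documentclass[12pt]{article}

\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{thm-restate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\mA}{\boldsymbol{A}}
\newcommand{\mC}{\boldsymbol{C}}
\newcommand{\mD}{\boldsymbol{\Delta}}
\newcommand{\mF}{\boldsymbol{F}}
\newcommand{\mH}{\boldsymbol{H}}
\newcommand{\mI}{\boldsymbol{I}}
\newcommand{\mK}{\boldsymbol{K}}
\newcommand{\mP}{\boldsymbol{P}}
\newcommand{\mU}{\boldsymbol{U}}
\newcommand{\mW}{\boldsymbol{W}}
\newcommand{\mX}{\boldsymbol{X}}
\newcommand{\mY}{\boldsymbol{Y}}
\newcommand{\mZ}{\boldsymbol{Z}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Otil}{\widetilde{O}}
\newcommand{\nnz}{\mathrm{nnz}}
\newcommand{\out}{\mathrm{out}}
\newcommand{\defeq}{\stackrel{\mathrm{def}}{=}}

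\title{Delayed Walk Matrices and Single-Source Connectivity of Sparse Unweighted Digraphs in Randomized Subquadratic Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study linear systems in the walk matrix $\mI-\mX$ of a directed graph on $n$ vertices, where $\mX$ has an independent variable on each arc. These are the systems of network coding, and the minors of $(\mI-\mX)^{-1}$ determine the connectivities of the graph. Once the variables are replaced by random elements of $\Z_p$, sparse solvers for general patterns take about $n\cdot\nnz$ time.

We give a substitution that avoids this cost on every graph. Each variable becomes a random element of $\Z_p$, and a carefully chosen subset of the variables is also multiplied by a formal variable $t$. For $k\le n^{1/4}$ and polynomially large $p$, we solve the resulting system for $k$ right-hand sides modulo $t^h$ in $k^{(\omega+1)/3}n^{2/3+o(1)}\cdot\nnz$ time. The precision $h$ is large enough that any fixed non-zero minor of the inverse of order at most $k$ remains non-zero with high probability. The method chooses its own coefficients, so it does not solve a prescribed system over $\Z_p$.

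As a consequence, we obtain a Monte Carlo algorithm that computes the exact edge and vertex connectivities from one source to all vertices of a unit-capacity directed graph with $m$ edges in $m^{2-1/(\omega+4)+o(1)}=O(m^{1.844})$ time. There is no restriction on the connectivities, degrees, cycles or separators. To our knowledge, this is the first bound that is truly subquadratic in $m$.
\end{abstract}

\newpage
\tableofcontents
\newpage

\section{Introduction}
\label{sec:intro}

Many graph problems can be solved by substituting random field elements into a symbolic matrix and then doing linear algebra. A central example is the network coding algorithm of Cheung, Lau and Leung \cite{CLL11}. Given a directed graph and a source $s$ of out-degree $k$, it solves the system
\begin{equation}
\label{eq:cll}
\mF(\mI-\mK)=[\,\mI_k\ \ \boldsymbol{0}\,],
\end{equation}
where $\mK$ has a random entry for each pair of consecutive edges. For every vertex $v$, the edge connectivity from $s$ to $v$ is then the rank of the columns of $\mF$ on the edges entering $v$. One linear system thus replaces all $n-1$ maximum flow computations.

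The difficulty lies in solving \eqref{eq:cll}. The system is triangular when the graph is acyclic, and nested dissection applies when the graph has small separators \cite{AY10}. On a general sparse graph, Krylov methods \cite{Wie86} take $\Otil(n\cdot\nnz)$ time, which is no better than one maximum flow per sink. One could hope for a finite-field analogue of fast Laplacian solvers. Chen, Gao, Huang, Peng and Wang \cite{CGHPW21} showed that this is unlikely: over $\Z_p$, both Laplacians and walk matrices (matrices with unit diagonal) are as hard to solve as general matrices. They also pointed out that their reductions concern worst-case coefficients, and that the systems obtained from symbolic matrices might be easier.

In this paper, we show that the $n\cdot\nnz$ barrier can be broken for symbolic walk matrices on all graphs, provided that we may choose the substitution. We substitute into the power series ring $\Z_p[[t]]$, and compute enough terms of the solution to see every small non-zero minor. This gives the following randomized algorithms.
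\begin{itemize}
\item For $k\le n^{1/4}$, we solve the substituted system with $k$ right-hand sides, to a precision that detects minors of order at most $k$, in $k^{(\omega+1)/3}n^{2/3+o(1)}\cdot\nnz$ time (Theorem~\ref{thm:solver}).
\item We compute all edge and vertex connectivities from one source in a unit-capacity directed graph with $m$ edges in $O(m^{1.844})$ time (Theorem~\ref{thm:ssc}). This is polynomially faster than one maximum flow per sink when $m\le n^{1.18}$.
\item Given an Edmonds matrix and a list of column sets, of total size $M$, we compute the rank that remains after deleting each set in $O(M^{1.844})$ total time (Corollary~\ref{cor:edmonds}).
\end{itemize}

The main idea is a combinatorial preconditioner. We \emph{delay} some arcs by multiplying their coefficients by $t$, so that the matrix becomes $(\mI-\mK_0)-t\mK_1$. Each further term of the solution then costs one solve in $\mI-\mK_0$. The number of terms we need is governed by the number of delayed arcs that a family of disjoint paths is forced to use. We prove that both quantities can be kept small. For any $\nu$, the undelayed arcs can be made to form strongly connected components of at most $\nu$ vertices, while \emph{every} family of disjoint paths can be rerouted to use about $n/\nu$ delayed arcs per path on average. The rerouting loses no path and creates no congestion, which is why the final answers are exact. A block Krylov factorization of the components costs about $\nu\cdot\nnz$, after which each solve costs about $\sqrt{\nu}\cdot\nnz$. For constant $k$, the total of $(\nu+n/\sqrt{\nu})\cdot\nnz$ is smallest at $\nu=n^{2/3}$.

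\paragraph{Outline} Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:prelims} fixes notation and states the known tools that we use. Section~\ref{sec:ourresults} states our results and their limits. In Section~\ref{sec:delay}, we construct the delayed arcs and prove the rerouting bound. In Section~\ref{sec:solver}, we turn this construction into a solver. In Section~\ref{sec:conn}, we apply the solver to connectivity and to Edmonds matrices.

\section{Related Works}
\label{sec:related}

\paragraph{Sparse Linear Systems Over Finite Fields}
Wiedemann's algorithm \cite{Wie86} solves a sparse system with $O(n)$ matrix-vector products. Alon and Yuster \cite{AY10} obtained subquadratic algorithms for planar and other well-separable patterns. Eberly, Giesbrecht, Giorgi, Storjohann and Villard \cite{EGGSV06,EGGSV07} showed that a matrix with $O(n)$ non-zeros can be preprocessed in $\Otil(n^2)$ time so that each later solve takes $\Otil(n^{1.5})$ time. They combined this with Dixon's lifting scheme \cite{Dix82} to find exact rational solutions. We use the same combination, but we factor only small diagonal blocks, and we stop the lifting long before the exact solution is determined.

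\paragraph{Network Coding and Connectivity}
The correspondence between disjoint paths and minors goes back to the theory of gammoids \cite{Mas72,IP73}. A formal delay variable is a standard device for network coding on graphs with cycles \cite{KM03}. If every arc is delayed, however, a single path may need precision $\Omega(n)$, and the running time is again $n\cdot\nnz$.

Cheung, Lau and Leung \cite{CLL11} computed single-source edge connectivities in $O(k^{\omega-1}m)$ time on acyclic graphs whose source has out-degree $k$, and in $O(n^{\omega/2})$ time on planar graphs of bounded degree. They also computed all-pairs edge connectivities in $O(m^\omega)$ time. See \cite{AGI19,AJ23} for later all-pairs algorithms. We borrow their idea of replacing each vertex by a sparse routing network.

The closest result for general directed graphs is due to Haeupler, Jiang and Saranurak \cite{HJS26}. They compute $n^{o(1)}$-approximations of all single-source flow values, capped at $k$, in $k^\omega m^{1+o(1)}$ time. They note that the best known exact algorithm treats each sink separately. Local enumeration of important separators gives single-sink bounds of the form $\Otil(2^{O(k)}m)$ \cite{ALLS26}, but such bounds are subquadratic only for $k=O(\log m)$.

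\paragraph{Hardness of Single-Source Flow Problems}
With polynomially large capacities, computing all flow values from one source in a sparse directed graph needs $n^{2-o(1)}$ time under the Strong Exponential Time Hypothesis \cite{AVY15}. Under this hypothesis, the unit-capacity assumption in Theorem~\ref{thm:ssc} cannot be dropped.

\paragraph{Directed Expander Hierarchies}
Bernstein, Blikstad, Saranurak and Tu \cite{BBST24} used directed expander hierarchies to show that an approximately maximum flow can be routed along paths of small weight. Weak hierarchies, which are built from the bottom up and need not be nested, appear in \cite{BBLST25,JLSW25,HJS26}. Our delayed arcs are read off such a hierarchy. What we add is a bound on the cost of exact routings with congestion one (Lemma~\ref{lem:reroute}), and the use of that bound as the precision of a linear system solver.

\section{Preliminaries}
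\label{sec:prelims}

\subsection{Algebraic Notations}

We write $\mA_{S,T}$ for the submatrix of $\mA$ with rows $S$ and columns $T$, and $\nnz(\mA)$ for its number of non-zero entries. The ring of formal power series over $\Z_p$ is $\Z_p[[t]]$. The \emph{order} of a non-zero series is the least exponent with a non-zero coefficient. The units are the series of order $0$.

Operations in $\Z_p$ have unit cost. In our graph algorithms $p$ is polynomial in the input size, so their bounds hold on a word RAM. The notation $\Otil(\cdot)$ hides polylogarithmic factors. An event holds \emph{with high probability} if it fails with probability $O(n^{-c})$, for a constant $c$ of our choice.

Throughout, $\omega\in[2,3]$ is any constant such that $d\times d$ matrices can be multiplied in $O(d^\omega)$ operations. We may take $\omega=2.372$ \cite{ADVXXZ25}.

\subsection{Walk Matrices and Linkages}

Let $D=(V,A)$ be a directed graph without loops or parallel arcs, and let $n=|V|$. A \emph{component} always means a strongly connected component.

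\begin{definition}[Symbolic Walk Matrix]
The walk matrix of $D$ is $\mW=\mI-\mX$, where $\mX_{u,v}$ is a variable $x_{uv}$ if $(u,v)\in A$ and is $0$ otherwise. Different arcs have different variables.
\end{definition}

Thus $\nnz(\mW)=n+|A|$. The determinant of $\mW$ has constant term $1$, so $\mW$ is invertible over the field of rational functions.

\begin{definition}[Linkage]
For $S,T\subseteq V$, let $\kappa(S,T)$ be the maximum number of vertex-disjoint paths that start in $S$ and end in $T$. A path may consist of a single vertex. If $|S|=|T|=\kappa(S,T)$, we say that $S$ is linked onto $T$, and we call such a family of $|S|$ paths a linkage.
\end{definition}

\begin{definition}[Delayed Walk Matrix]
\label{def:delayed}
Given a set $A_1\subseteq A$ of delayed arcs, choose $r_a\in\Z_p$ independently and uniformly for each $a\in A$. The delayed walk matrix $\mW_t$ is obtained from $\mW$ by setting $x_a=r_at$ for $a\in A_1$ and $x_a=r_a$ otherwise. We write
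\[
\mW_t=\mI-\mK_0-t\mK_1,\qquad \mK_0,\mK_1\in\Z_p^{n\times n}.
\]
\end{definition}

The following fact is classical \cite{Mas72,IP73}. We include the proof because we need to know which monomials occur.

\begin{lemma}
\label{lem:linkage}
Let $|S|=|T|$. The polynomial $\det\mW_{V\setminus T,V\setminus S}$ is non-zero if and only if $S$ is linked onto $T$. For each linkage, the product of the variables on its arcs occurs in this polynomial with coefficient $\pm1$.
\end{lemma}

\begin{proof}
A non-zero term of the determinant is a bijection $\sigma:V\setminus T\to V\setminus S$ in which, for every $v$, either $\sigma(v)=v$ or $(v,\sigma(v))\in A$. Its monomial is the product of the variables on the arcs $(v,\sigma(v))$ with $\sigma(v)\neq v$. This arc set determines $\sigma$, so no two terms cancel.

In such an arc set, a vertex of $S\setminus T$ has one outgoing arc and no incoming arc. A vertex of $T\setminus S$ has one incoming arc and no outgoing arc. A vertex of $S\cap T$ is isolated, and any other vertex is isolated or has one arc of each kind. Hence the arcs form a linkage together with some cycles. Conversely, a linkage defines such a bijection, by moving each vertex to its successor on its path and fixing all vertices outside the paths.
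\end{proof}

\subsection{Known Algorithmic Tools}

A maximum flow in a unit-capacity graph with $m$ edges can be computed in $m^{1+o(1)}$ time with high probability \cite{CKLPGS22}. We also use the following three results.

The first is weak expander decomposition with respect to a set of terminal edges. For a vertex set $Y$, let $\out(Y)$ be the number of edges leaving $Y$. We state only the cut condition that follows from expansion.

\begin{lemma}[{\cite[Theorem 3.2]{JLSW25}}; see also \cite{FLL25,HJS26}]
\label{lem:decomp}
Given a directed graph $H$ with $m$ edges and a set $E^*\subseteq E(H)$, a randomized algorithm finds in $m^{1+o(1)}$ time a set $E'\subseteq E(H)$ for which the following hold with high probability. Here $\phi\le1$ is a known parameter with $1/\phi=m^{o(1)}$.
\begin{enumerate}
\item $|E'|\le|E^*|/2$.
\item Let $C$ be a component of $H-E'$, and let $Q$ be the set of edges of $E^*$ with both ends in $C$. Then every $Y\subseteq V(H)$ satisfies, in the whole graph $H$,
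\begin{equation}
\label{eq:expand}
\out(Y)\ge\phi\cdot\min\bigl\{|\{e\in Q:\mathrm{head}(e)\in Y\}|,\ |\{e\in Q:\mathrm{head}(e)\notin Y\}|\bigr\}.
\end{equation}
\end{enumerate}
\end{lemma}

The second is the block Krylov factorization of an inverse.

\begin{lemma}[{\cite[Sections 2--4 and Appendix A]{EGGSV07}}]
\label{lem:krylov}
Let $\mA\in\Z_p^{q\times q}$ be non-singular, let $b$ divide $q$, and let $d=q/b$. Let $\mU\in\Z_p^{q\times b}$ consist of $d$ stacked identity matrices. In $\Otil(q\cdot\nnz(\mA)+qb^{\omega-1})$ time, and with failure probability $\Otil(q^2/p)$, one can find a non-singular diagonal matrix $\mD$ and a non-singular butterfly matrix $\mP$ such that $\mC=\mD\mP\mA\mD$ satisfies
\[
\mC^{-1}=\begin{bmatrix}\mU&\mC\mU&\cdots&\mC^{d-1}\mU\end{bmatrix}\mH^{-1}
\begin{bmatrix}\mU^T\\ \vdots\\ \mU^T\mC^{d-1}\end{bmatrix}
\]
for a block Hankel matrix $\mH$. The matrix $\mP$ can be applied to a vector in $\Otil(q)$ time. The algorithm also writes $\mH^{-1}$ as a difference of two products, each of two block Toeplitz or block Hankel matrices with $b\times b$ blocks.
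\end{lemma}

The third is the Bene\v{s} network, which we call a \emph{router}.

\begin{lemma}[\cite{Ben65,Lei92}]
\label{lem:router}
For every $d\ge1$, one can construct in $\Otil(d)$ time an acyclic graph with $d$ inputs and $d$ outputs in which any set of inputs is linked onto any set of outputs of the same size.
\end{lemma}

\section{Our Results}
\label{sec:ourresults}

\paragraph{Solving Delayed Walk Matrix Systems.}
Our main algebraic result applies to every sparsity pattern. Its first part says that the substituted system can be solved quickly to a certain precision. Its second part says that, on small minors, this precision gives the same information as a Schwartz--Zippel substitution.

\begin{restatable}[Solver for delayed walk matrices]{theorem}{thmSolver}
\label{thm:solver}
Fix $c\ge1$. Let $D$ be a directed graph on $n$ vertices with walk matrix $\mW$, let $1\le k\le n^{1/4}$, let $p\ge n^{c+4}$ be prime, and let $\mY\in\Z_p^{k\times n}$. There is a randomized algorithm with running time
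\[
k^{(\omega+1)/3}\,n^{2/3+o(1)}\cdot\nnz(\mW)
\]
that chooses a delayed walk matrix $\mW_t$ and an integer $h\le n^{1/3+o(1)}$, and has the following guarantees.
\begin{enumerate}
\item With probability $1-O(n^{-c})$, the matrix $\mW_t$ is invertible over $\Z_p[[t]]$ and the algorithm outputs $\mY\mW_t^{-1}\bmod t^h$.
\item Let $\mathcal{P}$ be any fixed family of pairs $(S,T)$ with $|S|=|T|\le k$. With probability at least $1-O(n^{-c})-n|\mathcal{P}|/p$, every pair in $\mathcal{P}$ satisfies
\[
\det(\mW^{-1})_{S,T}\neq0\quad\Longleftrightarrow\quad\det(\mW_t^{-1})_{S,T}\not\equiv0\pmod{t^h}.
\]
\end{enumerate}
\end{restatable}

This is consistent with the hardness results of \cite{CGHPW21}. A truncated power series cannot be evaluated at $t=1$, so we do not obtain a solution of \eqref{eq:cll} for a given scalar matrix $\mK$, even a random one. We leave open whether that can be done in subquadratic time.

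\paragraph{Construction of Delay Sets.}
The combinatorial core of Theorem~\ref{thm:solver} is the following lemma. One set of delayed arcs serves all sources, all sinks and any number of paths.

\begin{restatable}[Delay sets]{lemma}{lemDelay}
\label{lem:delay}
Given a directed graph $D=(V,A)$ on $n$ vertices and an integer $1\le\nu\le n$, a randomized algorithm computes in $(n+|A|)^{1+o(1)}$ time a set $A_1\subseteq A$ and a number $\ell=(n/\nu)\,n^{o(1)}$ such that, with high probability:
\begin{enumerate}
\item every component of $D-A_1$ has at most $\nu$ vertices;
\item whenever $S$ is linked onto $T$ in $D$, some linkage of $S$ onto $T$ uses at most $\ell|S|$ arcs of $A_1$.
\end{enumerate}
\end{restatable}

For $\nu\le n/2$, the value of $\ell$ is optimal up to the factor $n^{o(1)}$. On a path with arcs in both directions, the first property forces $\Omega(n/\nu)$ delayed arcs, and one of the two end-to-end paths contains half of them.

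\paragraph{Single-Source Connectivity.}
The truncated solution is a data structure for disjoint paths.

\begin{restatable}[Linkage oracle]{corollary}{corOracle}
\label{cor:oracle}
Let $D=(V,A)$ have $n$ vertices,and let $S\subseteq V$ have size $k\le n^{1/4}$. After $k^{(\omega+1)/3}n^{2/3+o(1)}(n+|A|)$ preprocessing time, we can report $\kappa(S',T)$ for any $S'\subseteq S$ and $T\subseteq V$ in $k^2(|T|+1)\,n^{1/3+o(1)}$ time. Each fixed query is answered correctly with high probability.
\end{restatable}

The dependence on $k$ is a small polynomial. This lets us take $k$ to be a power of the input size, and remove all restrictions on the sources and the sinks.

\begin{restatable}[Many sink sets]{theorem}{thmBatch}
\label{thm:batch}
Let $D=(V,A)$ be a directed graph, let $S,T_1,\dots,T_q\subseteq V$ be non-empty, and let $M=|V|+|A|+\sum_i|T_i|$. All values $\kappa(S,T_i)$ can be computed with high probability in $M^{2-1/(\omega+4)+o(1)}$ time.
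\end{restatable}

\begin{restatable}[Single-source connectivity]{theorem}{thmSSC}
\label{thm:ssc}
Let $G$ be a directed multigraph with $m$ edges and no isolated vertices, and let $s$ be a vertex. In $m^{2-1/(\omega+4)+o(1)}$ time we can compute with high probability, for all $v\ne s$, the maximum number of edge-disjoint paths from $s$ to $v$ and the maximum number of internally vertex-disjoint paths from $s$ to $v$.
\end{restatable}

The exponent is less than $1.844$. It is $13/7$ with schoolbook matrix multiplication.

\paragraph{Ranks of Edmonds Matrices.}
An Edmonds matrix is a matrix whose non-zero entries are distinct variables. It is the basic case of variable multiplicity one in the classification of \cite{CGHPW21}. Its rank takes one bipartite matching to compute, so the direct method for the following problem takes quadratic time.

\begin{restatable}[Column deletions]{corollary}{corEdmonds}
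\label{cor:edmonds}
Let $\mA$ be an Edmonds matrix without zero rows or columns, let $T_1,\dots,T_q$ be non-empty sets of columns, and let $M=\nnz(\mA)+\sum_i|T_i|$. In $M^{2-1/(\omega+4)+o(1)}$ time we can compute with high probability, for every $i$, the rank of $\mA$ with the columns $T_i$ deleted.
\end{restatable}

\section{Delay Sets}
\label{sec:delay}

In this section we prove the following lemma.

\lemDelay*

\subsection{Construction From an Expander Hierarchy}

\paragraph{The Split Graph.}
Let $H$ have two vertices $v^-$ and $v^+$ for each $v\in V$. It has an edge $e_v=(v^-,v^+)$ for each $v\in V$, and an edge $e_a=(u^+,v^-)$ for each $a=(u,v)\in A$. So $H$ has $2n$ vertices and $m\defeq n+|A|\le n^2$ edges.

The edge $e_v$ is the only edge leaving $v^-$ and the only edge entering $v^+$. Hence linkages of $S$ onto $T$ in $D$ correspond to families of edge-disjoint paths in $H$ in which one path starts at each $u^-$ with $u\in S$, and one path ends at each $v^+$ with $v\in T$.

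\paragraph{Construction of $A_1$.}
Let $L=\lfloor\log_2m\rfloor+1$ and $E_0=E(H)$. For $0\le i<L$, let $E_{i+1}$ be the output of Lemma~\ref{lem:decomp} on $H$ with $E^*=E_i$. This takes $m^{1+o(1)}$ time. From now on we assume that all $L$ calls succeed. In particular, $E_L=\emptyset$.

For each $0\le i<L$ and each component $C$ of $H-E_{i+1}$ with more than $\nu$ vertices, form the \emph{class}
\[
Q_{i,C}\defeq\{e\in E_i:\text{both ends of $e$ lie in $C$}\}.
\]
Every class satisfies \eqref{eq:expand}. Different classes may overlap. The number of classes is at most
\[
N\defeq 2nL/\nu.
\]
Let $B$ be the union of all classes, and define
\[
A_1\defeq\{a=(u,v)\in A:\ e_a\in B\text{ or }e_v\in B\},\qquad
\ell\defeq\frac{8N(1+\ln m)}{\phi}.
\]
Then $\ell=(n/\nu)\,n^{o(1)}$.

\begin{lemma}
\label{lem:small}
Every component of $D-A_1$ has at most $\nu$ vertices.
\end{lemma}

\begin{proof}
We first prove the same statement for $H-B$. Let $U$ be a component of $H-B$ that contains an edge. Let $i$ be the largest index such that $(H-B)[U]$ contains an edge $e\in E_i$. It exists because $E_0=E(H)$, and $i<L$ because $E_L=\emptyset$. The strongly connected graph $(H-B)[U]$ has no edge of $E_{i+1}$, so $U$ lies in one component $C$ of $H-E_{i+1}$. If $|C|>\nu$, then $e\in Q_{i,C}\subseteq B$, a contradiction. Thus $|U|\le|C|\le\nu$.

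Now consider a component of $D-A_1$ with at least two vertices. Each of its arcs $a$ has $e_a\notin B$. Each of its vertices $v$ is entered by one of these arcs, so $e_v\notin B$. The component therefore lifts to a strongly connected subgraph of $H-B$ with twice as many vertices, and the bound follows.
\end{proof}

\subsection{Rerouting a Linkage}

We now bound the number of edges of $B$ that a linkage needs. We take a cheapest linkage and study the level sets of its dual potential. Expansion shows that a level with few edges of $B$ can only contain edges near one of the two ends of a class. A harmonic sum then bounds the total cost.

\begin{lemma}
\label{lem:reroute}
Suppose that $S$ is linked onto $T$ and $|S|=j\ge1$. Then some linkage of $S$ onto $T$ uses at most $j\ell$ edges of $B$ in the split graph.
\end{lemma}

\begin{proof}
Give every edge of $H$ capacity $1$. Give it cost $w(e)=1$ if $e\in B$, and cost $0$ otherwise. Place one unit of supply at $u^-$ for each $u\in S$, and one unit of demand at $v^+$ for each $v\in T$. This flow problem is feasible. Among its integral solutions of minimum cost, take one with the fewest used edges. Since costs are non-negative, this flow contains no cycle. So it is a union of $j$ edge-disjoint paths, and it corresponds to a linkage.

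The residual graph has no cycle of negative cost. Hence there is an integer potential $\pi$ on $V(H)$ such that, for each edge $e=(y,z)$,
\begin{equation}
\label{eq:potential}
\begin{aligned}
\pi(z)-\pi(y)&\le w(e)&&\text{if $e$ is unused,}\\
\pi(z)-\pi(y)&\ge w(e)&&\text{if $e$ is used.}
\end{aligned}
\end{equation}
Call $\pi(z)$ the \emph{level} of $e$. For an integer $\tau$, let $\beta_\tau$ be the number of edges of $B$ at level $\tau$, and let $Y_\tau=\{y:\pi(y)<\tau\}$.

\paragraph{Level Cuts Are Small.}
By \eqref{eq:potential}, the potential never decreases along a flow path. Each path therefore leaves $Y_\tau$ at most once, so at most $j$ used edges leave $Y_\tau$. If an unused edge $(y,z)$ leaves $Y_\tau$, then $\pi(y)\le\tau-1$ and $\pi(z)\ge\tau$. By \eqref{eq:potential}, this edge lies in $B$ and has level exactly $\tau$. Thus
\begin{equation}
\label{eq:levelcut}
\out(Y_\tau)\le j+\beta_\tau.
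\end{equation}
A used edge of $B$ at level $\tau$ has a tail of potential at most $\tau-1$, so it leaves $Y_\tau$. There are therefore at most $\min\{j,\beta_\tau\}$ such edges, and
\begin{equation}
\label{eq:cost}
\text{cost}\le\sum_\tau\min\{j,\beta_\tau\}\le\sum_\tau\frac{2j\beta_\tau}{j+\beta_\tau}
=\sum_{e\in B}\frac{2j}{j+\beta_{\mathrm{level}(e)}}.
\end{equation}

\paragraph{Depths Within a Class.}
Sort each class $Q$ by level, breaking ties arbitrarily. If $e$ is the $i$-th edge of $Q$, define its \emph{depth} in $Q$ by
\[
\rho_Q(e)\defeq\min\{i,\ |Q|+1-i\}.
\]
Each positive integer is the depth of at most two edges of $Q$, so
\begin{equation}
\label{eq:harmonic}
\sum_{e\in Q}\frac1{\rho_Q(e)}\le2(1+\ln m).
\end{equation}

Suppose that $e$ has level $\tau$. Let $q_-$ be the number of edges of $Q$ at levels below $\tau$, and let $q_+=|Q|-q_-$. Applying \eqref{eq:expand} to $Y_\tau$ and using \eqref{eq:levelcut} gives $\min\{q_-,q_+\}\le(j+\beta_\tau)/\phi$. We also have $i\le q_-+\beta_\tau$ and $|Q|+1-i\le q_+$. Since $\phi\le1$,
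\begin{equation}
\label{eq:depth}
\rho_Q(e)\le\min\{q_-,q_+\}+\beta_\tau\le\frac{2(j+\beta_\tau)}{\phi}.
\end{equation}

Every edge of $B$ belongs to at least one class. Combining \eqref{eq:cost}, \eqref{eq:depth} and \eqref{eq:harmonic}, we obtain
\[
\text{cost}\le\sum_{Q}\sum_{e\in Q}\frac{4j}{\phi\,\rho_Q(e)}\le\frac{8jN(1+\ln m)}{\phi}=j\ell.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:delay}]
The first property is Lemma~\ref{lem:small}. For the second, take the linkage given by Lemma~\ref{lem:reroute}. If it uses a delayed arc $a=(u,v)$, then in $H$ it uses both $e_a$ and $e_v$, and one of these lies in $B$. Different arcs of a linkage have different heads, so they give different edges of $B$. Hence the linkage uses at most $\ell|S|$ delayed arcs.
\end{proof}

\section{Solving Delayed Walk Matrix Systems}
\label{sec:solver}

\subsection{Orders of Minors}

We first translate the number of delayed arcs in a linkage into a bound on precision.

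\begin{lemma}
\label{lem:order}
Fix $A_1\subseteq A$, and choose $\mW_t$ as in Definition~\ref{def:delayed}.
\begin{enumerate}
\item The matrix $\mI-\mK_0$ is singular with probability at most $n/p$. When it is non-singular, $\mW_t$ is invertible over $\Z_p[[t]]$.
\item If $|S|=|T|$, then $\det(\mW^{-1})_{S,T}\ne0$ if and only if $S$ is linked onto $T$. If $S$ is not linked onto $T$, then $\det(\mW_t^{-1})_{S,T}=0$ whenever $\mW_t$ is invertible.
\item Suppose that some linkage of $S$ onto $T$ has $g$ delayed arcs. The probability that $\mI-\mK_0$ is non-singular and $\det(\mW_t^{-1})_{S,T}\equiv0\pmod{t^{g+1}}$ is at most $n/p$.
\end{enumerate}
\end{lemma}

\begin{proof}
As a polynomial in the values $r_a$, the determinant of $\mI-\mK_0$ has constant term $1$ and degree at most $n$. By the Schwartz--Zippel lemma, it vanishes with probability at most $n/p$. This determinant is the coefficient of $t^0$ in $\det\mW_t$. When it is non-zero, $\det\mW_t$ is a unit of $\Z_p[[t]]$. This proves the first item.

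Jacobi's identity for complementary minors states that
\[
\det(\mW^{-1})_{S,T}=\pm\frac{\det\mW_{V\setminus T,V\setminus S}}{\det\mW}.
\]
The same identity holds for $\mW_t$ when it is invertible. Together with Lemma~\ref{lem:linkage}, this proves the second item.

For the third item, consider the coefficient of $t^g$ in $\det(\mW_t)_{V\setminus T,V\setminus S}$. It is a polynomial of degree at most $n$ in the values $r_a$. By Lemma~\ref{lem:linkage}, it contains the monomial of the given linkage with coefficient $\pm1$. So it vanishes with probability at most $n/p$. If it does not vanish, the numerator in Jacobi's identity has order at most $g$, and division by a unit preserves the order.
\end{proof}

\subsection{Solving the Undelayed Part}

\begin{lemma}
\label{lem:base}
Let $\mK_0\in\Z_p^{n\times n}$ be supported on a directed graph whose components have at most $\nu$ vertices. Suppose that $\mI-\mK_0$ is non-singular and has at most $m$ non-zero entries, and that $k^2\le\nu\le n$. We can preprocess $\mK_0$ in $\Otil(\nu m)$ time, with failure probability $\Otil(n^2/p)$, so that for any $\mY\in\Z_p^{k\times n}$ we can compute $\mY(\mI-\mK_0)^{-1}$ in time
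\[
\Otil\bigl(k^{(\omega-1)/2}\sqrt{\nu}\,m\bigr).
\]
\end{lemma}

\begin{proof}
Set $b=\lceil k^{(3-\omega)/2}\sqrt\nu\,\rceil$. Since $k\le\sqrt\nu$ and $2\le\omega\le3$, we have $k\le b\le\nu$. Also $b=O(\nu^{(5-\omega)/4})$ and $(5-\omega)(\omega-1)=4-(3-\omega)^2\le4$. Hence
\begin{equation}
\label{eq:b}
b^{\omega-1}=O(\nu).
\end{equation}

\paragraph{Construction of the Blocks.}
List the components in topological order, and greedily cut the list into maximal runs with at most $\nu$ vertices each. Two consecutive runs together have more than $\nu$ vertices, so there are $O(n/\nu)$ runs. The matrix $\mI-\mK_0$ is block triangular with respect to the runs, and its diagonal blocks are non-singular.

Let $q\le2\nu$ be the least multiple of $b$ that is at least $\nu$. Transpose each diagonal block, and pad it with an identity matrix to order $q$. Call the resulting matrices $\mA_1,\mA_2,\dots$. Since $m\ge n$, we have $\sum_i\nnz(\mA_i)=O(m)$.

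Apply Lemma~\ref{lem:krylov} to each $\mA_i$. By \eqref{eq:b}, the total time is $\Otil(\nu m+nb^{\omega-1})=\Otil(\nu m)$. The total failure probability is $\Otil(n\nu/p)$.

\paragraph{Running Time of a Solve.}
Consider one block, in the notation of Lemma~\ref{lem:krylov}. We apply $\mA_i^{-1}=\mD\mC^{-1}\mD\mP$ to $k$ vectors. The two Krylov factors of $\mC^{-1}$ need $O(d)$ products with $\mC$, $\mU$ and $\mU^T$ per vector, using Horner's rule for the left factor. This costs $\Otil(kd\cdot\nnz(\mA_i))$.

Applying $\mH^{-1}$ amounts to four products of a $b\times b$ polynomial matrix with a $b\times k$ polynomial matrix, both of degree $O(d)$. We use fast polynomial multiplication and split each scalar product into $O(b^2/k^2)$ products of order $k$. This costs $\Otil(db^2k^{\omega-2})=\Otil(qbk^{\omega-2})$.

Block substitution uses each diagonal block once and spends $O(km)$ time on the off-diagonal blocks. Since $d=q/b$ and $b\le\nu$, the total is
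\[
\Otil\Bigl(\frac{k\nu m}{b}+nbk^{\omega-2}\Bigr)=\Otil\bigl(k^{(\omega-1)/2}\sqrt\nu\,m\bigr).\qedhere
\]
\end{proof}

\subsection{Lifting to the Required Precision}

\thmSolver*

\begin{proof}
Let $m=\nnz(\mW)$, and set
\[
\nu\defeq\bigl\lceil k^{(\omega+1)/3}n^{2/3}\bigr\rceil.
\]
The assumption $k\le n^{1/4}$ gives $k^2\le\nu\le n$.

\paragraph{Construction of $\mW_t$ and $h$.}
Compute $A_1$ and $\ell$ by Lemma~\ref{lem:delay}. Then choose the values $r_a$ with fresh randomness, and set $h=\lfloor k\ell\rfloor+1$. Since $\omega\ge2$,
\[
h=\frac{kn}{\nu}\,n^{o(1)}\le n^{1/3+o(1)}.
\]
With probability $1-O(n^{-c})$, Lemma~\ref{lem:delay} succeeds, $\mI-\mK_0$ is non-singular, and the preprocessing of Lemma~\ref{lem:base} succeeds.

\paragraph{Computing the Solution.}
Write $\mY\mW_t^{-1}=\sum_{i\ge0}\mF_it^i$. Comparing coefficients in $\bigl(\sum_i\mF_it^i\bigr)\mW_t=\mY$ gives
\[
\mF_0=\mY(\mI-\mK_0)^{-1},\qquad
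\mF_i=\mF_{i-1}\mK_1(\mI-\mK_0)^{-1}\quad(i\ge1).
\]
We compute $\mF_0,\dots,\mF_{h-1}$ in turn using Lemma~\ref{lem:base}. This proves the first guarantee.

\paragraph{Preservation of Minors.}
Let $(S,T)\in\mathcal{P}$. If $\det(\mW^{-1})_{S,T}=0$, then $\det(\mW_t^{-1})_{S,T}=0$ by Lemma~\ref{lem:order}. Otherwise $S$ is linked onto $T$, and Lemma~\ref{lem:delay} gives a linkage with at most $k\ell<h$ delayed arcs. By Lemma~\ref{lem:order}, the minor is then non-zero modulo $t^h$, except with probability $n/p$. A union bound over $\mathcal{P}$ proves the second guarantee.

\paragraph{Running Time.}
The delay set takes $m^{1+o(1)}$ time, and the preprocessing takes $\Otil(\nu m)$ time. Each of the $h$ steps needs one solve and one product with $\mK_1$. The product costs $O(km)$, which is dominated by the solve. The total is
\[
\Bigl(\nu+\frac{kn}{\nu}\cdot k^{(\omega-1)/2}\sqrt\nu\Bigr)\,m\,n^{o(1)}
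=\Bigl(\nu+\frac{k^{(\omega+1)/2}\,n}{\sqrt\nu}\Bigr)\,m\,n^{o(1)}.
\]
Both terms in the parentheses are $O(k^{(\omega+1)/3}n^{2/3})$.
\end{proof}

\section{Single-Source Connectivity}
\label{sec:conn}

\subsection{Reading Connectivity From a Truncated Solution}

\begin{lemma}
\label{lem:smith}
Let $\mZ$ be a matrix over $\Z_p[t]/(t^h)$ with at most $k$ rows and $d$ columns. In $\Otil(k^2dh)$ time, we can find the largest $j\ge0$ such that $\mZ$ has a non-zero minor of order $j$.
\end{lemma}

\begin{proof}
Every non-zero element of the ring is a unit times a power of $t$. So an entry of least order divides all other entries. Move such an entry to the top left corner, use it to clear its row and column, and repeat on the rest of the matrix. This takes $O(k^2d)$ ring operations, each in $\Otil(h)$ time. It produces a diagonal matrix whose non-zero entries have orders $a_1\le a_2\le\dots\le a_r$.

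Invertible row and column operations preserve the ideal generated by the minors of order $j$. For the diagonal matrix, this ideal is generated by $t^{a_1+\dots+a_j}$ if $j\le r$, and is zero if $j>r$. We return the largest $j\le r$ with $a_1+\dots+a_j<h$.
\end{proof}

\corOracle*

\begin{proof}
Choose a prime $p=\Theta(n^{c+4})$. Apply Theorem~\ref{thm:solver} with $\mY=\mI_{S,V}$, and store the rows $S$ of $\mW_t^{-1}\bmod t^h$. To answer a query, apply Lemma~\ref{lem:smith} to $(\mW_t^{-1})_{S',T}\bmod t^h$.

By Lemma~\ref{lem:order}, all minors of this matrix of order greater than $\kappa(S',T)$ are zero. Now fix a family of $\kappa(S',T)$ disjoint paths from $S'$ to $T$, and let $S''$ and $T''$ be its sets of first and last vertices. By Theorem~\ref{thm:solver} with $\mathcal{P}=\{(S'',T'')\}$, the corresponding minor is non-zero modulo $t^h$ with probability $1-O(n^{-c})$.
\end{proof}

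\subsection{Removing the Bound on the Connectivity}

\thmBatch*

\begin{proof}
Let $k=\lfloor M^{1/(\omega+4)}\rfloor$, so that $k\le M^{1/6}$. At most $M/k$ of the sets $T_i$ have more than $k$ elements. We handle each of them by one maximum flow computation in the split graph.

\paragraph{Reduction to $k$ Sources.}
For the other sets, add to $D$ a router with $\max\{k,|S|\}$ inputs. Join $|S|$ of its outputs to the vertices of $S$ by a matching of arcs, and let $S^*$ consist of $k$ of its inputs. Add isolated vertices if needed, so that the new graph $D^*$ has at least $M$ vertices. Its total size is $\Otil(M)$.

Disjoint paths from $S^*$ to $T_i$ enter $D$ at distinct vertices of $S$ and stay in $D$. Conversely, by Lemma~\ref{lem:router}, any family of at most $k$ disjoint paths starting in $S$ extends backwards to $S^*$. Hence for $|T_i|\le k$ we have
\[
\kappa_{D^*}(S^*,T_i)=\min\{k,\kappa_D(S,T_i)\}=\kappa_D(S,T_i).
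\]
We compute these values by Corollary~\ref{cor:oracle}. There are at most $M$ queries, so all answers are correct with high probability.

\paragraph{Running Time.}
Up to a factor $M^{o(1)}$, the maximum flows, the preprocessing and the queries cost
\[
\frac{M^2}{k},\qquad k^{(\omega+1)/3}M^{5/3}\qquad\text{and}\qquad k^2M^{4/3},
\]
respectively. The first two are $O(M^{2-1/(\omega+4)})$, because
\[
\frac53+\frac{\omega+1}{3(\omega+4)}=2-\frac1{\omega+4}.
\]
The third is at most $M^{5/3}$.
\end{proof}

\subsection{Edge and Vertex Connectivity}

\thmSSC*

\begin{proof}
Delete all loops. If $s$ has no outgoing edge, all answers are $0$. The answers are also $0$ for every vertex without an incoming edge, and we issue no query for such vertices.

\paragraph{Edge Connectivity.}
Build a graph $D$ with a vertex $z_e$ for each edge $e$ of $G$. For each vertex $v$ of $G$, add a router whose number of inputs is the total degree of $v$. For each edge $e$ entering $v$, add an arc from $z_e$ to an input of this router. For each edge $e$ leaving $v$, add an arc from an output of this router to $z_e$. Different edges use different inputs and different outputs. Let
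\[
S=\{z_e:e\text{ leaves }s\},\qquad T_v=\{z_e:e\text{ enters }v\}.
\]

Vertex-disjoint paths from $S$ to $T_v$ in $D$ give edge-disjoint walks from $s$ to $v$ in $G$, and each walk contains a path. Conversely, edge-disjoint paths from $s$ to $v$ use equally many incoming and outgoing edges at each intermediate vertex. Joining these inside the routers gives the same number of vertex-disjoint paths from $S$ to $T_v$, possibly together with some cycles. Thus $\kappa(S,T_v)$ is the edge connectivity from $s$ to $v$.

The graph $D$ has size $\Otil(m)$, and $\sum_v|T_v|\le m$. So Theorem~\ref{thm:batch} gives the claimed time.

\paragraph{Vertex Connectivity.}
Internally vertex-disjoint paths from $s$ to $v$ in $G$ correspond to edge-disjoint paths from $s^+$ to $v^-$ in the split graph of $G$. This graph has $O(m)$ edges, so the first part applies.
\end{proof}

\subsection{Edmonds Matrices}

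The last application uses the duality between transversal matroids and gammoids \cite{IP73}.

\corEdmonds*

\begin{proof}
View $\mA$ as a bipartite graph between its rows and its set $V$ of columns. The rank of a set of columns is the size of a largest matching into that set. Compute one maximum matching. Let $r$ be its size, let $R$ be the set of rows it covers, and let $S$ be the set of columns it misses. If $S=\emptyset$, the answers are $r-|T_i|$, so assume that $S\ne\emptyset$.

Define $D$ on $V$ by adding an arc $(u,v)$ whenever $u\ne v$, the column $v$ is matched, and $u$ is adjacent to the row matched to $v$. This graph has at most $\nnz(\mA)$ arcs. We claim that the rank of the columns $V\setminus T$ is
\begin{equation}
\label{eq:dual}
r-|T|+\kappa(S,T).
\end{equation}

By the Mendelsohn--Dulmage theorem \cite{MD58}, if one matching covers a set of rows and another covers a set of columns, then some matching covers both. Hence a set $Z$ of $r$ columns is a basis exactly when it can be matched to $R$. Identify each row of $R$ with its matched column. Then the bipartite graph between $Z$ and $R$ is the support of $\mW_{Z,V\setminus S}$. By Lemma~\ref{lem:linkage} and its proof, $Z$ is a basis exactly when $S$ is linked onto $V\setminus Z$.

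The rank of $V\setminus T$ is the maximum over all bases $Z$ of $|Z\setminus T|=r-|T|+|T\setminus Z|$. A linkage of $S$ onto $V\setminus Z$ shows that $|T\setminus Z|\le\kappa(S,T)$. Conversely, no arc enters $S$. So any $\kappa(S,T)$ disjoint paths from $S$ to $T$ extend to a linkage of all of $S$ by adding single-vertex paths. The complement of its set of last vertices is a basis that attains equality. This proves \eqref{eq:dual}, and Theorem~\ref{thm:batch} completes the proof.
\end{proof}

\end{document}
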